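# Closing the Parallel I/O Gap for Classical LU Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwasniewski et al. showed that classical LU factorization of an $N\times N$ matrix on $P$ processors, each with $M$ words of memory, needs about $\frac23 N^3/(P\sqrt M)$ loads per processor. Their algorithm, COnfLUX, has leading term $N^3/(P\sqrt M)$. We close this gap. Put $W=N^3/(3P)$, fix $\varepsilon>0$, and let $P$ and $N^2/P$ tend to infinity. For every $M\ge(1+\varepsilon)N^2/P$, the optimal cost in their parallel pebble game is $(1+o(1))\Phi$, where

$$
\Phi=\begin{cases}2W/\sqrt M+M,& M\le W^{2/3},\\ 3W^{2/3},& M\ge W^{2/3}.\end{cases}
$$

The same holds when sums may be reordered, provided that work is balanced and nothing is recomputed. The upper bound is deterministic and includes partial pivoting. We also attain the optimal constant $\frac23$ along the critical path of a full-duplex network, when $N/P\to\infty$ and $(2+\varepsilon)N^2/P\le M=o(N^2/P^{2/3})$. All results count words, not messages.

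## 1 Introduction

The cost of a dense factorization on a distributed machine depends heavily on how many words the processors exchange. For classical LU factorization, the order of growth of this quantity has long been known [4, 5]. Algorithms of the same order can still differ by large constants, and these decide which one is preferable at a given scale.

Kwasniewski et al. [1, 2] derived a lower bound with leading term $\frac23N^3/(P\sqrt M)$ and an algorithm with leading term $N^3/(P\sqrt M)$. To our knowledge, these remain the best constants stated for parallel LU. They leave three problems open. First, the bounds differ by a factor of $3/2$. Second, the reduction steps of COnfLUX add about $M$ words, which is of leading order when $M$ is comparable to $N^2/P^{2/3}$. Third, its analysis averages some costs over all processors instead of following the critical path, and assumes evenly spread pivots. The last two points were raised by Tang [3].

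We address all three, with the following contributions (the models are defined in Section 2):

- **A lower bound of $(1-o(1))\Phi$** (Theorem 1). It holds in the pebble game of [1], with recomputation. Without recomputation, it also holds for balanced schedules with any order of summation.
- **A matching schedule for every $M\ge(1+\varepsilon)N^2/P$** (Theorem 2). It performs partial pivoting and makes no assumption on where the pivots fall.
- **The constant $\frac23$ on the critical path** (Theorem 3), for $N/P\to\infty$ and $(2+\varepsilon)N^2/P\le M=o(N^2/P^{2/3})$. This is optimal without any assumption of balance.

| $x=PM^{3/2}/N^3$ | Lower bound of [1] | COnfLUX, with its reductions | Optimum (Theorems 1 and 2) |
|---|---|---|---|
| $x\to0$ | $2/3$ | $1$ | $2/3$ |
| $0<x\le1/3$ | $2/3$ | $1+x$ | $2/3+x$ |
| $1/3\le x\le1$ | $2/3$ | $1+x$ | $(3x)^{1/3}$ |

*Table 1: Leading loads per processor, in units of $N^3/(P\sqrt M)$. The COnfLUX column sums the step costs listed in [1].*

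## 2 Background

### 2.1 Machine Model

There are $P$ processors with private memories of $M$ words, and no shared memory. Each input entry is stored once, with at most $\lceil N^2/P\rceil$ entries on any processor. The factors must be stored somewhere at the end. A *load* brings one word from another processor. We use three costs:

- $Q$ is the largest number of loads by one processor. This is the I/O cost of [1].
- $\bar Q$ is the average number of loads per processor.
- $T$ is the number of *rounds*, where in one round each processor may send one word and receive one word. This is the bandwidth cost along the critical path.

Clearly $\bar Q\le Q\le T$. As usual in pebbling, indices and other control information are free. The values compared in a pivot search are charged.

**Lemma 1.** *(i) If every processor sends at most $h$ words and receives at most $h$ words, then $h$ rounds suffice.*

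*(ii) Suppose two placements of the same words each put at most $h\le M-1$ words on every processor. One can be turned into the other in $h$ rounds, moving each word at most once.*

*Proof.* Part (i) is König's theorem that a bipartite multigraph of maximum degree $h$ is a union of $h$ matchings. For (ii), pad both placements with dummy words to exactly $h$ per processor. The moves, including trivial ones, form an $h$-regular bipartite multigraph, which splits into $h$ permutations. Each permutation needs one spare word per processor. Dummies are not sent. ∎

### 2.2 Input Program and Schedules

For $k=1,\dots,N$ and all $i,j>k$, LU factorization executes

$$
S1:\ A[i,k]\gets A[i,k]/A[k,k],\qquad S2:\ A[i,j]\gets A[i,j]-A[i,k]\,A[k,j].
$$

We call an instance $(i,j,k)$ of $S2$ an *update*. There are $n_0=\sum_{r<N}r^2\ge(N-1)^3/3$ updates. The *final* version of an entry is the corresponding entry of $L$ or $U$.

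**Pebbling schedules.** These are the schedules of [1]. Every version of every entry is a vertex of the computational DAG, and each processor has $M$ pebbles. It may pebble a vertex if it has pebbles on all predecessors, or load a vertex pebbled by another processor. It may remove its pebbles at any time. Recomputation is allowed.

**Reduction schedules.** These allow any order of summation, as 2.5D algorithms require, but no recomputation. Each input entry starts as a *partial sum*. Each update is executed once, by a processor holding its two final operands and a partial sum of its target, which may be a newly created zero. Partial sums of the same entry may be merged. They are moved between processors, whereas final entries may be copied. Each entry is finalized once, from its last remaining partial sum. Other words, such as pivot candidates, may be stored and sent but do not enter updates.

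A schedule is *balanced* if no processor executes more than $(1+o(1))W$ updates, where $W=N^3/(3P)$. For a pivoted execution, we number the rows in their final order. The lower bounds then apply unchanged.

### 2.3 The Cost Function

Set $\Phi(0,M)=0$, and for $n>0$ define

$$
\Phi(n,M)=\min_{0<a\le\sqrt M}\Big(a^2+\frac{2n}{a}\Big)=\begin{cases}M+2n/\sqrt M,&n\ge M^{3/2},\\3n^{2/3},&n\le M^{3/2}.\end{cases}
$$

This function is nondecreasing in $n$. The ratio $\Phi(n,M)/n$ is nonincreasing and at least $2/\sqrt M$. We write

$$
c=\frac{PM}{N^2},\qquad \gamma=\min\{c,P^{1/3}\},\qquad a_*=\min\{\sqrt M,W^{1/3}\},\qquad \Phi=\Phi(W,M)=a_*^2+\frac{2W}{a_*}.
$$

Throughout, $\varepsilon>0$ is fixed, $c\ge1+\varepsilon$, $P\to\infty$ and $N^2/P\to\infty$. Substitution gives

$$
a_*\le \frac N{P^{1/3}},\qquad a_*^2=\Theta\Big(\frac{\gamma N^2}{P}\Big),\qquad \frac W{a_*^2}=\Theta\Big(\frac N\gamma\Big),\qquad \Phi\ge3W^{2/3}>\frac{N^2}{P^{2/3}}. \tag{1}
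$$

If $c=o(P^{1/3})$, then $M=o(\Phi)$ and $\Phi=(\frac23+o(1))N^3/(P\sqrt M)$.

**Intuition.** The expression $a^2+2n/a$ is the cost of loading an $a\times a$ tile and applying $n/a^2$ rank-one updates to it. We must show that nothing is cheaper, and that almost all of LU can be done this way.

## 3 A General I/O Lower Bound

We first abstract the history of one processor. A *trace* consists of $n$ distinct triples $(i,j,k)$, executed at distinct instants, and $X$ *residencies*. A residency has a type in $\{1,2,3\}$, a pair of indices as its label, and a closed time interval. We require that:

1. No instant lies in more than $M$ of the intervals.
2. Each triple $(i,j,k)$ uses residencies of types $1,2,3$ with labels $(i,j),(i,k),(k,j)$, respectively, whose intervals contain its instant.

Different residencies may have the same label. The key lemma has no error term.

**Lemma 2.** *Every trace satisfies $X\ge\Phi(n,M)$.*

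We prove it through two auxiliary lemmas. Logarithms and entropies are in base 2. Let $\mathbf r=(I,J,K)$ be a uniformly random triple of the trace, and let $E_1,E_2,E_3$ be the residencies it uses. Han's inequality [12] states that

$$2H(I,J,K)\le H(I,J)+H(I,K)+H(K,J)$$

for any three discrete random variables. A residency determines its label, so

$$
2\log n=2H(\mathbf r)\le\Sigma,\qquad\text{where }\ \Sigma=H(E_1)+H(E_2)+H(E_3). \tag{2}
$$

The inequality also holds with all entropies conditioned on a further random variable.

**Lemma 3 (Loomis–Whitney).** *Every trace satisfies $n\le(X/3)^{3/2}$.*

*Proof.* If there are $X_u$ residencies of type $u$, then (2) gives $n^2\le X_1X_2X_3\le(X/3)^3$. ∎

**Lemma 4.** *If $3M\le X\le5M$, then $n\le(X-M)\sqrt M/2$.*

*Proof.* Assume $n\ge1$. Let $\tau$ be the instant of the $\lceil n/2\rceil$-th triple. Choose a set $G$ of exactly $M$ residencies that includes all those containing $\tau$. Put

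$$
\mu_u=\Pr[E_u\in G],\qquad \mu=\mu_1+\mu_2+\mu_3,\qquad \lambda=\log\frac{X-M}{2M}\in[0,1].
$$

*Step 1: an upper bound on $\Sigma$.* Give each residency in $G$ weight $\omega=1/M$, and each other residency weight $\omega=2/(X-M)$. Let $\Omega_u$ be the total weight of type $u$. The weights sum to 3, so $\Omega_1\Omega_2\Omega_3\le1$. Gibbs' inequality gives $H(E_u)\le\log\Omega_u+\mathbb E\log(1/\omega(E_u))$. Summing over $u$,

$$
\Sigma\le\mu\log M+(3-\mu)\log\frac{X-M}2=\log M+2\log\frac{X-M}2+\lambda(1-\mu). \tag{3}
$$

*Step 2: splitting at $\tau$.* Let $S=0$ if $\mathbf r$ is among the first $\lfloor n/2\rfloor$ triples, and $S=1$ if it is among the last $\lfloor n/2\rfloor$. If $n$ is odd and $\mathbf r$ is the middle triple, let $S$ be a fair coin. Then $H(S)=1$.

A residency outside $G$ lies entirely before or entirely after $\tau$, so it determines $S$. Hence $H(S\mid E_u)\le\mu_u$, and

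$$
H(E_u\mid S)=H(E_u)-H(S)+H(S\mid E_u)\le H(E_u)-1+\mu_u .
$$

Also $H(\mathbf r\mid S)\ge\log n-1$. The conditional form of (2) now gives $2\log n-2\le\Sigma-3+\mu$, that is,

$$
2\log n\le\Sigma-(1-\mu). \tag{4}
$$

*Step 3: combining the bounds.* Add $1-\lambda$ times (2) to $\lambda$ times (4), obtaining $2\log n\le\Sigma-\lambda(1-\mu)$. By (3), the right side is at most $\log M+2\log\frac{X-M}{2}$. ∎

**Intuition.** If the average triple uses at least one residency from $G$, then the small set $G$ limits the work. Otherwise the two halves of the trace share little data, which also limits the work. The weight $\lambda$ makes these two effects cancel exactly.

*Proof of Lemma 2.* We show by induction on $X$ that $n\le(X-M)\sqrt M/2$ whenever $X\ge3M$. Lemma 4 covers $X\le5M$.

For $X>5M$, let $B$ consist of the $2M$ residencies that end first, and let $\tau$ be the last of their endpoints. A triple using a member of $B$ occurs no later than $\tau$. Any residency it uses outside $B$ therefore contains $\tau$. These triples use at most $3M$ residencies in total, so by Lemma 3 there are at most $M^{3/2}$ of them. Delete them and $B$. The induction hypothesis gives

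$$n\le M^{3/2}+(X-3M)\sqrt M/2=(X-M)\sqrt M/2 .$$

Finally, Lemma 3 gives $X\ge3n^{2/3}$, which proves the lemma for $n\le M^{3/2}$. For $n>M^{3/2}$ it gives $X>3M$, and hence $X\ge M+2n/\sqrt M$. ∎

## 4 Bounds of Parallel LU Factorization

An entry of LU is first a target of updates and later an operand. A residency has only one type, so we must bound how often an entry changes role without being loaded again.

**Theorem 1.**

*(a) Every pebbling schedule has $Q\ge(1-O(P^{-1/6}))\,\Phi$.*

*(b) Every balanced reduction schedule has $\bar Q\ge(1-o(1))\,\Phi$.*

*(c) Every reduction schedule has $\displaystyle\bar Q\ge\frac{2(N-1)^3}{3P\sqrt M}-\frac{2N^2}P$.*

*Proof of (b) and (c).* Fix a processor $p$. Its residencies of type 1 are the maximal intervals during which it holds a partial sum of a given entry. Those of types 2 and 3 are the maximal intervals during which it holds a given entry of $L$ or $U$, respectively. Simultaneous residencies occupy different words. We thus obtain a trace with, say, $W_p$ triples and $X_p$ residencies.

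A residency of type 1 ends when a partial sum is sent or an entry is finalized. A residency of type 2 or 3 begins when a final entry is loaded or an entry is finalized. There are $N^2$ finalizations, so Lemma 2 yields

$$
P\bar Q+2N^2\ \ge\ \sum_pX_p\ \ge\ \sum_p\Phi(W_p,M)\ \ge\ n_0\,\frac{\Phi(W_{\max},M)}{W_{\max}},
$$

where $W_{\max}=\max_pW_p$. The last ratio is at least $2/\sqrt M$, which proves (c). For a balanced schedule it is at least $(1-o(1))\Phi/W$. Since $N^2/P=o(\Phi)$ by (1), this proves (b).

*Proof of (a).* Fix a processor. Each of its initial or loaded pebbles starts a *lineage*. A computed pebble joins the lineage of the pebble on the previous version of the same entry. There are at most $Q+\lceil N^2/P\rceil$ lineages. Each exists during an interval, and at most $M$ exist at once.

Call a lineage *complete* if it reaches the final version of its entry. For each entry with complete lineages, choose one that starts from the oldest version, and call it *principal*. A complete lineage executes all updates after its starting version. The principal lineage therefore executes every update that any complete lineage of that entry executes.

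Assign each distinct update executed by this processor to one execution of it. Use its first execution in the principal lineage if there is one. Otherwise use any execution, which then lies in an incomplete lineage.

Put $D=\lceil\sqrt{Na_*}\rceil$. Discard the updates assigned to principal lineages that execute fewer than $D$ distinct updates. A discarded update is among the last $D$ updates of its entry. Every other update is retained by at least one processor, so some processor retains at least

$$
n_1=\frac{n_0-DN^2}{P}=\big(1-O(D/N)\big)W
$$

updates. On this processor, keep the retained updates one target entry at a time, stopping once at least $n_1$ are kept. At most $n_1/D+1$ principal lineages then have kept updates.

Split each of these lineages when it first reaches the final version. The earlier part is a residency of type 1. The later part has type 2 for an entry of $L$ and type 3 for an entry of $U$. All other complete lineages likewise get type 2 or 3, and incomplete lineages get type 1. Place each kept update at the instant just before its assigned execution. This is a trace, so Lemma 2 gives

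$$
Q+\lceil N^2/P\rceil+W/D+1\ \ge\ \Phi(n_1,M)\ \ge\ (n_1/W)\,\Phi .
$$

By (1), $D/N=O(P^{-1/6})$ and $W/D\le\sqrt{a_*/N}\,(W/a_*)\le P^{-1/6}\Phi$. Also $\lceil N^2/P\rceil+1=O(P^{-1/3}\Phi)$. ∎

**Note.** At $M=N^2/P^{2/3}$ we have $\Phi=3^{1/3}N^3/(P\sqrt M)\approx1.44\,N^3/(P\sqrt M)$. A cost of $N^3/(P\sqrt M)+O(N^2/P)$, as stated in [1], is therefore impossible there for pebbling schedules and for balanced reduction schedules.

## 5 Relay LU

On a fixed processor grid, the active part of each local tile shrinks as elimination proceeds. This causes the factor of $3/2$ in COnfLUX. Relay LU periodically cuts the active submatrix into full tiles and hands them to other processors.

**Theorem 2.** *For every $M\ge(1+\varepsilon)N^2/P$, LU factorization with partial pivoting has a deterministic, balanced schedule with $Q\le(1+o(1))\Phi$ on every nonsingular input. It applies the updates of each entry in their original order and recomputes nothing.*

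The schedule belongs to both classes of Section 2.2. With Theorem 1, it shows that the optimal $Q$ is $(1+o(1))\Phi$ among pebbling schedules and among balanced reduction schedules.

### 5.1 Computation and Pivoting

Let $a=\min\{\lfloor\sqrt M\rfloor-2,\lfloor W^{1/3}\rfloor\}=(1-o(1))a_*$. We group the elimination steps into *epochs* of $d$ steps, with $d$ chosen below. As in [1], pivot rows are masked instead of swapped.

> **Algorithm 1: Relay LU.** For each epoch $e=0,1,\dots$:
>
> 1. Cut the active submatrix, of order $n_e=N-ed$, into $q_e=\lceil n_e/a\rceil^2$ tiles of size at most $a\times a$.
> 2. Move the tiles to the next $q_e$ processors in cyclic order.
> 3. For each elimination step $k$ of the epoch:
>    - The holders of column $k$ pass the best pivot candidate along a chain, and pass the winner back.
>    - They mask the pivot row and compute the multipliers.
>    - Each tile holder loads the multipliers and pivot-row entries that it needs, and updates its unmasked entries in columns after $k$.

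Call the handling of one tile during one epoch a *job*. Wherever the pivots fall, a job needs at most $a^2+d(2a+2)$ loads, $a^2d$ updates and $(a+2)^2\le M$ words of memory.

### 5.2 I/O Cost of Relay LU

*Proof of Theorem 2.* Put $\ell=1$ if $c\ge P^{1/10}$, and $\ell=\lceil P^{1/8}\rceil$ otherwise. Let $d_0=W/(\ell a^2)$, which is $\Theta(N/(\gamma\ell))$ by (1). For large $P$ we have $P^{1/10}\le\gamma\ell\le P^{1/3}$, so $d_0=o(N)$ and $d_0\to\infty$. Choose

$$
\eta=\frac{a+2d_0}{N}=o(1),\qquad d=\lceil(1+\eta)^3d_0\rceil=(1+o(1))d_0 .
$$

For large $P$ we have $d\le2d_0$. Comparison with an integral bounds the number of jobs:

$$
\sum_eq_e\le\frac1{a^2}\sum_e(n_e+a)^2\le\frac{(N+a+d)^3}{3a^2d}\le\ell P .
$$

Each processor thus has at most $\ell$ jobs. It executes at most $\ell a^2d=(1+o(1))W$ updates, and its jobs load at most

$$
\ell a^2+(1+o(1))\,2W/a \tag{5}
$$

words. It remains to store the entries that have left the active submatrix.

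*Case $c\ge P^{1/10}$.* Lemma 1(ii) moves the input into the first tiles. No processor has a second job, so later tiles go to empty processors and finished entries can stay where they are. Since $\ell=1$, the bound (5) is $(1+o(1))\Phi$.

*Case $c<P^{1/10}$.* Here $a^2=(1-o(1))M$ and $a=o(N)$, so $q_eM\le n_e^2+o(N^2)$. Consequently,

$$
(P-q_e)(M-1)\ge(1+\varepsilon)N^2-n_e^2-o(N^2)\ge N^2-n_e^2 .
$$

Thus $q_e\le P$, and the processors without a tile can store all finished entries. At the start of each epoch we reach this placement by Lemma 1(ii), with fewer than $M$ loads per processor.

There are $O(c\ell)$ epochs. These moves and the term $\ell a^2$ in (5) therefore cost $O(P^{9/40}M)$. This is $o(\Phi)$, because

$$
\frac W{\sqrt M}=\frac{M\sqrt P}{3c^{3/2}}\ge\frac{MP^{7/20}}3 .
$$

Hence $Q\le(1+o(1))\Phi$ in this case too. ∎

**Note.** For large $c$, Relay LU keeps only a small fraction of the processors busy at once. It minimizes $Q$, but not $T$.

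## 6 Optimal I/O along the Critical Path

**Theorem 3.** *Suppose $N/P\to\infty$. LU factorization with partial pivoting has deterministic reduction schedules with the following costs on every nonsingular input.*

*(a) If $c\ge2+\varepsilon$ and $c=o(P^{1/3})$, then*

$$T=\Big(\frac23+o(1)\Big)\frac{N^3}{P\sqrt M}.$$

*(b) If $c\to\infty$ and $c=o(P^{1/3})$, the same bound is attained with only $(1+o(1))W$ multiply-adds along the critical path.*

*(c) If $c\to\infty$, then for any integer $R\to\infty$ with $R=o(\gamma)$ there is a balanced schedule with $Q\le(1+o(1))\Phi$ and $T=O(R\Phi)$.*

Since $T\ge Q\ge\bar Q$, Theorem 1(a) and (c) show that the constant $\frac23$ cannot be improved by any schedule of either class. Part (c) of Theorem 3 puts no upper limit on the memory, and $R$ may grow arbitrarily slowly.

### 6.1 Data Layout

We designate $P'$ processors as *homes* and $P'$ as *workers*. For (a), $P'=\lfloor P/2\rfloor$ and the two sets are disjoint. For (b) and (c), $P'=P$ and every processor plays both roles.

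Matrix position $(i,j)$ is stored at home $(i+j)\bmod P'$. A contiguous piece of a row or column of length $m$ has at most $\lceil m/P'\rceil$ entries at each home. Put $\nu=\lceil N/P'\rceil$. A home stores at most $N\nu=(1+o(1))N^2/P'$ words. In (a) this leaves a constant fraction of its memory free, and in (b) and (c) it is $o(M)$. Lemma 1(ii) establishes the layout in $O(N^2/P)=o(\Phi)$ rounds.

In all cases a worker has $M'=(1-o(1))M$ free words. In this section we set

$$
a=\min\{\lfloor\sqrt{M'}\rfloor-2,\lfloor W^{1/3}\rfloor\}=(1-o(1))a_* .
$$

By (1), $a=\Omega(\sqrt P)$ and $N\nu=O(a^2/\gamma)$.

### 6.2 Computation Routines

We need the all-gather of Bruck et al. [13].

**Lemma 5.** *Let $z$ words be spread over processors $0,\dots,g-1$, where processor $y$ holds $\lfloor(y+1)z/g\rfloor-\lfloor yz/g\rfloor$ of them. All processors can obtain all words in at most $z(g-1)/g+\lceil\log g\rceil$ rounds, loading each missing word once. In the same number of rounds, $g$ vectors of length $z$ can be summed, leaving the result spread in this way.*

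*Proof.* Take indices modulo $g$. Before stage $i=0,\dots,\lceil\log g\rceil-1$, processor $y$ holds the shares of $y,\dots,y+2^i-1$. It receives the next $r_i=\min\{2^i,g-2^i\}$ shares from processor $y+2^i$. This takes at most $\lceil r_iz/g\rceil$ rounds, and $\sum_ir_i=g-1$. Each word travels along a tree. Reversing all transfers and adding on arrival computes the sum. ∎

The next two lemmas compute $C\gets C-YZ$ for disjoint contiguous blocks of the matrix. Here $C$ is $m\times n$ and the inner dimension is $w$.

**Lemma 6.** *Let $b\le a$ and $d$ be positive integers with $\lceil m/b\rceil\lceil n/b\rceil\lceil w/d\rceil\le P'$. Cut the product into bricks of size at most $b\times b\times d$, and assign them to distinct workers in any way. The product can be computed in*

$$
b^2+2bd+O\big(d\log P+(w+\min\{m,n\})\nu\big)
$$

*rounds. A processor loads at most $b^2+2bd+O(\log P)$ words as a worker, and at most $\min\{m,n\}\nu$ words as a home.*

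*Proof.* Each worker starts with a zero tile and applies at most $d$ rank-one updates. In each step it needs a piece of a column of $Y$, of length at most $b$. The same piece is needed by a group of $g=\lceil n/b\rceil$ workers, and these groups are disjoint.

The homes send each word once, spreading each piece over its group as in Lemma 5. By Lemma 1(i), this takes at most $\lceil b/g\rceil$ rounds plus $\nu$ for each column of $Y$ used in the step. The groups then run the all-gather in parallel. Each column is used in one step, so $Y$ costs $bd+O(d\log P)+w\nu$ rounds in total. The rows of $Z$ are handled in the same way.

Finally, the $g'=\lceil w/d\rceil$ workers with the same output tile sum their tiles by Lemma 5. Each sends at most $\lceil b^2/g'\rceil$ results to the homes, which add them on arrival. A home receives at most $\min\{m,n\}\nu$ results. This phase takes at most $b^2+O(\log P)+\min\{m,n\}\nu$ rounds. A worker needs at most $(b+2)^2\le M'$ words throughout. ∎

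When $c$ is bounded, storing the matrix takes a constant fraction of the memory, so not every processor can also hold a full tile. We compensate by using each worker's link in both directions.

**Lemma 7.** *Suppose homes and workers are disjoint, $m=n$, and $q=\lceil n/a\rceil\lceil w/a\rceil\le P'$. Put $g=\lfloor P'/q\rfloor$. The product can be computed in at most*

$$
\Big(1+\frac{P'}{\min\{n,w\}}\Big)\Big(a^2+a\big(\lceil n/g\rceil+1\big)\Big)
$$

*rounds.*

*Proof.* Cut $Y$ into $q$ tiles of size at most $a\times a$, and copy each tile to $g$ workers. A worker receives at most $a^2$ words. Since $g\le P'a^2/(nw)$, a home sends at most $gw\lceil n/P'\rceil\le a^2(1+P'/n)$ words.

Divide the columns of $Z$ and $C$ into $g$ sets of size at most $\lceil n/g\rceil$, one for each copy of $Y$. In each step, a worker receives the at most $a$ entries of one column of $Z$ that match its tile. At the same time, it sends the at most $a$ partial sums from its previous step to their homes in $C$. It then multiplies its tile by the new vector.

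In one step, a home sends at most

$$g\lceil n/a\rceil\lceil w/P'\rceil\le a(1+P'/w)$$

words and receives at most

$$g\lceil w/a\rceil\lceil n/P'\rceil\le a(1+P'/n)$$

words. There are at most $\lceil n/g\rceil+1$ steps. Apply Lemma 1(i) to the initial copying and to each step. ∎

### 6.3 Panels and Pivoting

> **Algorithm 2.** Split the columns into $R$ panels with widths $w_i\in\{\lfloor N/R\rfloor,\lceil N/R\rceil\}$. For $i=1,\dots,R$:
>
> 1. Apply FACTOR to panel $i$.
> 2. Apply SOLVE to obtain the block row of $U$ to the right of the panel.
> 3. Update the trailing matrix, of order $n_i=N-w_1-\dots-w_i$.

FACTOR is recursive LU with partial pivoting [14]. It factors the left half of its columns, calls SOLVE for the top block of the right half, updates the rest of the right half by one product, and factors it. SOLVE is recursive forward substitution. It solves with the first half of its triangle, performs one product, and solves with the second half.

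Both recursions halve the width at each level. They stop at the least depth $s_0$ with $\lceil N/R\rceil/2^{s_0}\le N/P^{3/4}$.

**Lemma 8.** *If $R\to\infty$ and $R=o(P^{1/3})$, then steps 1 and 2, summed over all panels, take $o(\Phi)$ rounds and $o(W)$ arithmetic operations along the critical path.*

*Proof.* We have $s_0=O(\log P)$. At depth $s\le s_0$, the widths are at most

$$t=t_s=\big\lceil\lceil N/R\rceil/2^s\big\rceil=\Theta\big(N/(R2^s)\big),$$

and $t\ge N/(2P^{3/4})$. For one panel there are $2^s$ calls to FACTOR at depth $s$. The number $y_s$ of calls to SOLVE satisfies $y_0\le1$ and $y_{s+1}\le2y_s+2^s$, so $y_s\le(s+1)2^s$. Over all panels, there are at most $R(s+2)2^s$ calls at depth $s$.

*Products.* A product issued at depth $s$ has its inner dimension and one outer dimension at most $t$. Its other dimension is at most $N$. Put

$$
v=Nt^2/P',\qquad b=\min\{a,\lceil v^{1/3}\rceil\},\qquad d=\lceil8v/b^2\rceil .
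$$

We have $v^{1/3}=O(tP^{-1/12})$ and, by (1), $v/a^2=O(t/R)$. Thus $b,d\le t$ for large $P$, and the number of bricks is at most $8Nt^2/(b^2d)\le P'$. Also $b=\Omega(P^{1/6})$, so $d\log P=O(bd)$.

By Lemma 6, the product takes $O(v/a+v^{2/3}+t\nu)$ rounds. Each worker performs $O(v)$ arithmetic operations. Since $v=O(W/(R^24^s))$, the total number of rounds is

$$
O\left(\sum_{s\le s_0}(s+2)\Big(\frac{W}{aR\,2^s}+\frac{W^{2/3}}{R^{1/3}2^{s/3}}+N\nu\Big)\right)=O\Big(\frac\Phi{R^{1/3}}+\frac{N^2\log^2P}P\Big)=o(\Phi).
$$

The total arithmetic is $O(W/R)$.

*Base cases.* There are $O(P^{3/4}\log P)$ of them, each of width at most $t=O(N/P^{3/4})$. Note that $\nu=O(t)$.

For FACTOR, move at most $\nu$ rows of the block to each worker and eliminate column by column. Find each pivot and broadcast its row on a binary tree, in $O(t\log P)$ rounds per column. Return the block to its homes and apply its interchanges to the rest of the matrix. This is valid because, within any column to the right, all rows not previously chosen as pivots have received the same updates. Each interchange takes $O(\nu)$ rounds, whichever rows it involves.

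For SOLVE, broadcast the triangle on a binary tree. Move at most $\nu$ right-hand sides to each worker, solve locally, and return the results.

Either base case takes $O(t^2\log P)$ rounds, $O(t^2\nu)$ operations per worker, and $O(t^2)=o(a^2)$ words of workspace. The totals are $O(N^2P^{-3/4}\log^2P)=o(\Phi)$ rounds and $O(N^3P^{-7/4}\log P)=o(W)$ operations. ∎

### 6.4 I/O Cost of Algorithm 2

*Proof of Theorem 3.* By Lemma 8, it remains to analyze step 3, for $i<R$. The intervals $[n_i+a,\,n_i+a+w_i]$ lie in $[0,N+a]$ and have disjoint interiors. Hence

$$
\sum_{i<R}w_i(n_i+a)^2\le\frac{(N+a)^3}3=(1+o(1))PW. \tag{6}
$$

In (a) and (b) we have $a^2=o(\Phi)$. We can therefore let $R\to\infty$ so slowly that

$$Ra^2=o(\Phi),\qquad R=o(P^{1/3}),\qquad R=o(N/P).$$

*(a)* Use Lemma 7. Both $n_i$ and $w_i$ are at least $\lfloor N/R\rfloor$, and both $a$ and $P'$ are $o(N/R)$. The number of tiles is therefore

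$$q=(1+o(1))\,n_iw_i/a^2=O\big(P/(R\gamma)\big)=o(P'),$$

so $g=(1-o(1))P'/q$. Update $i$ takes $(1+o(1))\,n_i^2w_i/(aP')+O(a^2)$ rounds. By (6) and $P'=\lfloor P/2\rfloor$, the sum is

$$(1+o(1))\,2W/a+O(Ra^2)=(1+o(1))\Phi .$$

*(b)* Let $q_i=\lceil n_i/a\rceil^2$, which is $O(P/\gamma)=o(P)$. Use Lemma 6 with $b=a$ and $d=d_i=\big\lceil w_i/\lfloor P/q_i\rfloor\big\rceil$. There are at most $P$ bricks, and (6) gives

$$
\sum_id_i\le R+(1+o(1))\,W/a^2 .
$$

Since $\log P=o(a)$ and $N\nu=O(a^2)$, the number of rounds is

$$(2+o(1))\,a\sum_id_i+O(Ra^2)=(1+o(1))\Phi .$$

The rank-one updates contribute $a^2\sum_id_i\le(1+o(1))W$ multiply-adds to the critical path. Merging partial sums adds at most one operation per round, which is $o(W)$ in total.

*(c)* Put $d_0=W/a^2=\Theta(N/\gamma)=o(N/R)$, and choose

$$
d=\Big\lceil\Big(1+\frac aN\Big)^3\Big(1+\frac{2d_0}{\lfloor N/R\rfloor}\Big)d_0\Big\rceil=(1+o(1))d_0 .
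$$

Use Lemma 6 with $b=a$ and this $d$ in every update. For large $P$ we have $d\le2d_0$. By (6), the number of bricks in all updates together is

$$
\sum_{i<R}\lceil n_i/a\rceil^2\lceil w_i/d\rceil\le\frac{(N+a)^3}{3a^2d}\Big(1+\frac{2d_0}{\lfloor N/R\rfloor}\Big)\le P .
$$

Give each of these bricks to a different processor. In step 3, a processor then loads at most $a^2+2ad+O(\log P)=(1+o(1))\Phi$ words as a worker. As a home it loads at most $RN\nu=O(Ra^2/\gamma)=o(\Phi)$ words. It executes at most $a^2d=(1+o(1))W$ updates. Each of the fewer than $R$ products takes $O(\Phi)$ rounds. ∎

**Intuition.** Parts (a) and (b) choose a new decomposition for each panel, so replication grows as the trailing matrix shrinks. Doing so costs $O(M)$ rounds per panel, which is negligible for $c=o(P^{1/3})$. Beyond that range it is not, and part (c) lets each processor take only one large brick.

## 7 Related Work

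**Lower bounds.** Cutting an execution into segments goes back to Hong and Kung [6]. Irony et al. [7] combined this with the Loomis–Whitney inequality. The segment length $2M$ in our induction is that of Smith et al. [8]. Olivry et al. [11] obtained the constant $\frac23$ for sequential LU. Theorem 1(c) is essentially the bound of [1], which we prove for reduction schedules because our algorithms reorder sums.

For parallel matrix multiplication, Al Daas et al. [10] proved the memory-independent bound with constant 3. The two branches of $\Phi$, and the bricks attaining them, appear in COSMA [9]. Its parallel lower bound concerns a restricted class of parallelizations, as noted in [10]. The segment argument of [8], started from an empty memory, already gives Lemma 2 when $n/M^{3/2}$ is an integer. Lemma 4 supplies the intermediate values. The lineage argument of Section 4 carries the bound over to LU with recomputation.

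**Algorithms.** Replication for LU follows Solomonik and Demmel [5], and row masking is taken from [1]. Beaumont et al. discuss the loss caused by a shrinking trailing matrix under a fixed distribution [16]. They also use wide panels to transfer an optimal product routine to sequential Cholesky factorization [15], and Algorithm 2 has the same outer structure.

Our panel recursion is Toledo's [14]. Recursive parallel triangular solves are analyzed by Wicky et al. [17]. Lemma 6 is a streaming form of 3D multiplication [9, 10]. Lemma 7 builds on the observation in [8] that a stationary operand lets a full-duplex link overlap reads and writes.

## 8 Conclusions

We determined the leading term of the parallel I/O cost of classical LU factorization for every $M\ge(1+\varepsilon)N^2/P$, in the pebble game and for balanced reduction schedules. When $M=o(N^2/P^{2/3})$, the optimal constant is $\frac23$, and partial pivoting does not increase it. If also $M\ge(2+\varepsilon)N^2/P$ and $N/P\to\infty$, it is attained along the critical path.

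We have not determined the critical-path constant for $c\le2$ or for $c=\Omega(P^{1/3})$. In the latter range, the optimal I/O cost of unbalanced reduction schedules also remains open. Our schedules do not minimize the number of messages. The results are asymptotic, and we have not tested how large a machine must be to benefit from them.
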